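# Frame Stacking without Actions in Linear Quadratic Gaussian Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how close a policy can come to the optimal Linear Quadratic Gaussian (LQG) cost if it sees its last $H$ observations and none of its past actions. When the optimal controller is itself unstable, which can happen for a stable plant, linear policies of this kind stay a constant away from the optimum. We show that nonlinear ones converge exponentially fast, and we determine the exact exponent, apart from one borderline case. The exponent is an explicit function of the poles of the optimal controller. For a single pole $\lambda\neq0$, the excess cost is $\exp(-2H|\log|\lambda||+o(H))$ on either side of the unit circle. With several poles, the unstable ones act as a memory that the stable ones can share, so attaching an unrelated plant can improve the exponent. The lower bound allows time-varying and randomized policies. The upper bound is attained by a deterministic time-invariant policy built from a lattice code.

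## 1 Introduction

A common way to handle partial observability in reinforcement learning is to feed the policy a stack of recent observations, or *frames* (Mnih et al., 2015). Tian et al. (2026) prove that a representation of a truncated history, learned by predicting costs, is nearly optimal for LQG control. In their discussion of frame stacking, they point out that their history contains actions as well as observations. What is lost if the actions are left out?

Guarantees for truncated histories usually rest on filter stability: given recent observations *and actions*, the distant past hardly matters (Kara and Yüksel, 2022; Fallah et al., 2025; Tian et al., 2026). Without actions, the relevant recursion is that of the optimal controller. Al-Sunni et al. (2026) unroll this recursion over a window of outputs and relate the required length to the slowest controller pole. Unrolling gives a decaying error only if all poles lie inside the unit circle, and LQG controllers need not be stable (Halevi, 1994). It also leaves open whether another use of the same frames could do better.

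Our contributions are the following.

- We show that the best excess cost with $H$ frames decays exponentially for every stable plant, unless the largest controller pole has modulus exactly one. In that case it decays polynomially.
- We find the exponent. It is the smaller of two quantities, which measure how much information the frames can hold and how fast that information can be renewed. Our bounds match except when the controller is unstable and a product of its largest poles has modulus exactly one.
- Technically, we construct a code by which a policy recovers its own earlier state from later observations. For the converse, we show that every nearly optimal policy must make this recovery possible.

**Notation.** We write $y_{i:j}=[y_i;\dots;y_j]$, $\rho(\cdot)$ for the spectral radius, $h(\cdot)$ for differential entropy, and $I(\cdot\,;\cdot)$ for mutual information. Logarithms are natural and time intervals consist of integers. Constants in $O(\cdot)$, $\Omega(\cdot)$, $\lesssim$ and $\mathrm{poly}(\cdot)$ depend only on the system and, in the construction, on the fixed parameters $r,\nu,m$ of §3.

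## 2 Problem setup

Consider the system and average cost
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,\qquad J(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\big[\|x_t\|_Q^2+\|u_t\|_R^2\big],
$$
where $x_0$, $w_t\sim\mathcal N(0,\Sigma_w)$ and $v_t\sim\mathcal N(0,\Sigma_v)$ are all independent. Let $S$ and $P$ be the stabilizing solutions of the filtering and control Riccati equations, which exist under the following assumption.

**Assumption 1.** $\rho(A)<1$, $Q\succeq0$, $R\succ0$, $\Sigma_v\succ0$, and $x_0\sim\mathcal N(0,S)$.

The last condition starts the filter in steady state, as in Tian et al. (2026). We do not need their controllability and observability conditions. Put
$$
\Sigma_e=CSC^\top+\Sigma_v,\quad L=SC^\top\Sigma_e^{-1},\quad \Psi=R+B^\top PB,\quad K=-\Psi^{-1}B^\top PA,\quad A_K=A+BK.
$$
Both $A_K$ and $(I-LC)A$ are stable. Starting from $z_{-1}=0$ and $u_{-1}=0$, the Kalman filter is
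$$
e_t=y_t-C(Az_{t-1}+Bu_{t-1}),\qquad z_t=Az_{t-1}+Bu_{t-1}+Le_t .
$$
The innovations $e_t$ are i.i.d. $\mathcal N(0,\Sigma_e)$ and do not depend on the policy. The policy $u_t=Kz_t$ attains the optimal cost $J^*$.

We consider only policies with $\sup_t\mathbb E\|u_t\|^2<\infty$. An *$H$-frame policy* has the form
$$
u_t=f(y_{(t-H+1):t}),
$$
where $f$ is Borel and $y_t=0$ for $t<0$. Let $\Delta_H$ be the infimum of $J(\pi)-J^*$ over these policies. Let $\underline\Delta_H\le\Delta_H$ be the infimum over the larger class $u_t=f_t(y_{(t-H+1):t},\omega)$, where $\omega$ is an independent random seed shared across time.

### 2.1 Poles of the optimal controller

Under the optimal policy, $z_t=\bar Fz_{t-1}+Ly_t$ with $\bar F=(I-LC)A_K$. Removing unreachable and unobservable states gives a minimal realization
$$
\zeta_t=F\zeta_{t-1}+L_0y_t,\qquad u_t=K_0\zeta_t,\qquad \zeta_t\in\mathbb R^n .
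$$
The *poles* are the eigenvalues of $F$, with multiplicity, ordered so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. If there is no nonzero pole, finitely many frames are exactly optimal. We therefore assume $\lambda_1\neq0$. Define
$$
a=\sum_i\log^+|\lambda_i|,\qquad s_i=\log^+(1/|\lambda_i|),\qquad \sigma_j=s_1+\dots+s_j,\qquad s_{n+1}=\infty .
$$
Let $k_+$ be the largest $j$ with $|\lambda_1\cdots\lambda_j|\ge1$, and let $k_-$ be the largest $j$ with $|\lambda_1\cdots\lambda_j|>1$. Each is zero if there is no such $j$. Our exponents are
$$
r_\pm=\min\Big\{\min_{1\le j\le n}\frac{a+\sigma_j}{j},\ \ s_{k_\pm+1}\Big\}. \tag{2.1}
$$
If $a=0$, both equal $s_1$. If $a>0$, both are positive, and they coincide unless $|\lambda_1\cdots\lambda_j|=1$ for some $j\ge1$.

A superscript $\circ$ denotes the optimal closed loop driven by the same noises. Let
$$
\mathcal E(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\|u_t-u_t^\circ\|^2 .
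$$
The next proposition collects two standard facts.

**Proposition 1.** *(a) $\mathcal E(\pi)\lesssim J(\pi)-J^*\lesssim\mathcal E(\pi)$.*

*(b) Suppose $\zeta_t=F\zeta_{t-1}+L_0y_t+p_t$ for $t>t_0$, and $u_t=K_0\zeta_t+p'_t$ for $t\ge t_0$. Let $\chi_t=\|x_t-x_t^\circ\|+\|\zeta_t-\zeta_t^\circ\|$. Then, for a constant $\gamma<1$,*
$$
\chi_t\lesssim\gamma^{t-t_0}\chi_{t_0}+\sum_{t_0<\tau\le t}\gamma^{t-\tau}\big(\|p_\tau\|+\|p'_{\tau-1}\|\big).
$$

*Proof.* Completing squares shows that $J(\pi)-J^*$ is the upper time average of $\mathbb E\|u_t-Kz_t\|_\Psi^2$. The sequence $z-z^\circ=x-x^\circ$ is the state of the stable system $(A,B)$ driven by $u-u^\circ$. It is also the state of the stable system $(A_K,B)$ driven by $u-Kz$. Since $u-Kz=(u-u^\circ)-K(z-z^\circ)$, part (a) follows.

The loop closed with $(\bar F,L,K)$ has the eigenvalues of $A_K$ and $(I-LC)A$. Passing to the minimal controller restricts its matrix to an invariant subspace and then takes a quotient, which preserves stability. Subtracting the optimal trajectory gives (b). ∎

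By the Cayley–Hamilton theorem, the optimal action is a linear function of $n$ frames and $n$ past actions. Without actions, linear policies face a classical obstruction, whose proof we include for comparison.

**Proposition 2.** *If $|\lambda_1|>1$, the excess cost of linear $H$-frame policies is bounded below by a positive constant independent of $H$.*

*Proof.* Let $\mathsf Y(w)$ be the transfer function from $e$ to $y$ under such a policy, with $w$ the delay variable. The Kalman filter computes $e$ stably from $(y,u)$, and $u$ is a finite moving average of $y$. Hence $\mathsf Y$ has an analytic inverse in the unit disc. In the optimal loop,
$$
\mathsf Y^\circ(w)=I+wCA_K(I-wA_K)^{-1}L,\qquad \det\mathsf Y^\circ(w)=\frac{\det(I-w\bar F)}{\det(I-wA_K)}. \tag{2.2}
$$
This determinant equals one at $0$ and vanishes at $1/\lambda_1$. If $\mathcal E\to0$ along a sequence of linear policies, then $\mathsf Y\to\mathsf Y^\circ$ in the Hardy space, and so locally uniformly. This contradicts Hurwitz's theorem. ∎

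## 3 Method

Suppose first that there is one pole $\lambda>1$, and that the controller occasionally rounds its state to a grid of spacing $\delta$. This costs about $\delta^2$. A policy that has forgotten the state can try every grid point as the state $H$ steps ago and replay the frames. The correct guess stays bounded, while a wrong one drifts by about $\delta\lambda^H$ or more. The state can thus be recovered when $\delta$ is somewhat larger than $\lambda^{-H}$.

With several poles, we round to lattices in general position, so that a wrong guess in any direction excites the unstable directions. These lattices change with time, so the policy must also recover a counter.

Assume $a>0$, and fix $0<r<r_-$ and $0<\nu<1$. Choose coordinates with $F=\mathrm{diag}(F_u,F_s,F_f)$, where the eigenvalue moduli of the three blocks lie in $[1,\infty)$, $(e^{-r},1)$ and $[0,e^{-r}]$. Split $L_0=[L_u;L_s;L_f]$ and all state vectors accordingly. Let $G=\mathrm{diag}(F_u,F_s)$ have size $d$, and write $\sigma=\sigma_d$. Then
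$$
|\det F_u|=e^a,\quad |\det F_s|=e^{-\sigma},\quad \sigma<a,\quad dr<a+\sigma,\quad e^r<|\lambda_1|. \tag{3.1}
$$
The first inequality holds because $d\le k_-$. The other two follow from (2.1), with $j=d$ and with $j$ equal to the number of poles outside the unit circle.

Let $m$ be a large constant, fixed in Lemma 4. For a large integer $N$, set
$$
g=\lceil\nu N\rceil,\quad H=N+3g,\quad b=\lceil\log_2(3N)\rceil,\quad \delta=e^{-rN},\quad D=\delta\,\mathrm{diag}(I,F_s^{-N}).
$$
The matrix $D$ sets the precision of the rounding. It commutes with $G$, and $\|D\|\to0$ as $N\to\infty$.

### 3.1 Markers and flags

Let $\theta_t$ be the fractional part of $y_{t,1}/(\Sigma_e)_{11}^{1/2}$. Given the past, $\theta_t$ is a unit-variance Gaussian reduced modulo one. Its conditional density therefore lies in $[1/2,2]$ under every policy.

Call $t$ a *marker* if $\theta_{t-m}$ is the strict maximum of $\theta_{t-2m},\dots,\theta_t$. Distinct markers are more than $m$ apart. Call $t$ a *flag* if $\theta_t<\delta^4$. Rounding takes place at markers. Flags restart the controller, so that it recovers from rare failures.

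### 3.2 The rounded controller

Let $(\beta_c)_{c\in\mathbb Z/2^b\mathbb Z}$ be a binary de Bruijn sequence, so that the $2^b$ words $\beta_c\cdots\beta_{c+b-1}$ are distinct (de Bruijn, 1946). Let $\phi$ be a complex row vector with $\phi G=\lambda_1\phi$ and $\|\mathrm{Re}\,\phi\|=1$. Put $M=3\sqrt d$. For matrices $W_c$ with $\|W_c-I\|\le1/2$, chosen in Lemma 4, define
$$
\Gamma_c=\big\{q\in W_c\mathbb Z^d:\ \mathrm{dist}(\mathrm{Re}\,\phi q,\ M\beta_c+2M\mathbb Z)\le M/3\big\}.
$$
Every point of $\mathbb R^d$ is within $2M$ of $\Gamma_c$. Indeed, a move of length at most $M$ makes the displayed distance zero, and a further move of length at most $\sqrt d$ reaches the lattice. Moreover,
$$
q\in\Gamma_c,\quad q'\in\Gamma_{c'},\quad \beta_c\ne\beta_{c'}\quad\Longrightarrow\quad|\phi(q-q')|\ge M/3. \tag{3.2}
$$

The rounded controller has state $(q_t,c_t)$. It computes $\tilde q_t=Gq_{t-1}+D^{-1}[L_u;L_s]y_t$ and sets
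$$
(q_t,c_t)=\begin{cases}(\text{the point of }\Gamma_{c_{t-1}+1}\text{ nearest to }\tilde q_t,\ \ c_{t-1}+1)&\text{if $t$ is a marker},\\ (\tilde q_t,\ c_{t-1})&\text{otherwise}.\end{cases} \tag{3.3}
$$
Ties are broken lexicographically.

### 3.3 Recovering the state from the frames

A *candidate* at time $t$ is a solution of (3.3) that runs from the first marker in $(t-N-2g,t]$ to $t$, starts at some $(q,c)$ with $q\in\Gamma_c$, and satisfies $\|Dq_\tau\|\le N$ throughout. We fix an enumeration of the countably many starting states.

> **Algorithm 1: Frame stacking by lattice decoding**
>
> **Input:** frames $y_{(t-H+1):t}$.
>
> 1. If the window contains a flag, let $t_0-g$ be the last one. Return $0$ if $t\le t_0$. Otherwise run (3.3) from $(q_{t_0},c_{t_0})=(0,0)$, and in Line 3 read $q_\tau$ and $y_\tau$ as zero for $\tau\le t_0$.
> 2. If the window contains no flag, take the first candidate. Return $0$ if there is none, or if $(t-N-2g,\,t-N-g]$ contains fewer than $b$ markers.
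> 3. Form
> $$\hat\zeta_t=\Big[\delta q_t^u;\ \ \delta q^s_{t-N}+\sum_{k=0}^{N-1}F_s^kL_sy_{t-k};\ \ \sum_{k=0}^{N-1}F_f^kL_fy_{t-k}\Big].$$
> 4. **Return** $K_0\hat\zeta_t$ if its norm is at most $N^2$, and $0$ otherwise.

Once $g\ge2m$, every marker used is determined by the window. Algorithm 1 is then a bounded, deterministic, time-invariant $H$-frame policy.

## 4 Theoretical guarantees and proofs

**Theorem 1.** *Under Assumption 1, there is a constant $\kappa$ such that, as $H\to\infty$,*
$$
H^{-\kappa}e^{-2r_+H}\ \le\ \underline\Delta_H\ \le\ \Delta_H\ \le\ e^{-2r_-H+o(H)} .
$$
*In particular, if $|\lambda_1|\le1$, or if $|\lambda_1\cdots\lambda_j|\ne1$ for all $j\ge1$, then*
$$
\lim_{H\to\infty}\frac{1}{2H}\log\frac1{\Delta_H}=\min\Big\{\min_{1\le j\le n}\frac{a+\sigma_j}{j},\ \ s_{k_++1}\Big\}.
$$
*If $|\lambda_1|=1$, then $H^{-\kappa}\le\Delta_H\lesssim(\log H/H)^2$.*

The proof is in §4.5. The two terms in the exponent have different origins. The frames can hold about $aH$ nats about the controller state at the start of the window. An action error of $e^{-rH}$ requires $(r-s_i)^+H$ nats about mode $i$, which gives the first term. In addition, a stable mode that is stored must be renewed at $s_i$ nats per step, and the total renewal rate cannot exceed $a$. This gives the second term.

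Both terms matter in simple systems. Take
$$
A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad Q=\Sigma_w=12\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\quad R=\Sigma_v=1 .
$$
Substitution gives $P=Q+\mathrm{diag}(0,3)$, $S=\Sigma_w+\mathrm{diag}(3,0)$, $K=[0,\tfrac34]$ and $L=[\tfrac{15}{16};-\tfrac34]$. The optimal controller is
$$
u_t=\tfrac32u_{t-1}-\tfrac9{16}y_t .
$$
One remembered action makes the excess cost zero. Without it, linear policies have a constant excess cost, while $\Delta_H=(2/3)^{2H+o(H)}$.

Now place $p$ independent scalar plants next to this one, each with controller pole $0.9$. Such plants exist: for $B=C=R=\Sigma_v=1$ and $Q=\Sigma_w$, the pole is $A/(1+P)^2$, which takes every value in $(0,1)$. Theorem 1 gives the following exponents.

| $p$ | 0 | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|---|
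| $r_+=r_-$ | 0.405 | 0.255 | 0.205 | 0.180 | 0.105 |

The scalar plants alone have exponent $0.105$. Thus the unstable controller can serve as memory for three of them. The gain disappears entirely at four, because $1.5\cdot0.9^4<1$.

### 4.1 Entropy of a block of frames

In this subsection and the next, $\pi$ is a possibly time-varying and randomized $H$-frame policy with $\mathcal E(\pi)<\varepsilon^2$. The time $t$ is uniform on $[T,2T)$ and independent of everything else. We take $T$ large after all other parameters are fixed. **All entropies and mutual informations are conditional on $(t,\omega)$.** By stability of $A$, for each fixed offset $k$,
$$
\|u_{t+k}-u^\circ_{t+k}\|_{L^2}+\|y_{t+k}-y^\circ_{t+k}\|_{L^2}\lesssim\varepsilon. \tag{4.1}
$$

Let $h_0=h(e_0)$. A frame has entropy exactly $h_0$ given all earlier frames, and at least $h_0$ given some of them. Together with the bound on second moments, this shows that blocks of a fixed length have entropies bounded uniformly in time.

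**Lemma 1.** *There is a constant $\kappa_0$ such that, if $\ell\ge2$ and $\varepsilon\le\ell^{-\kappa_0}$, then for each fixed $k$,*
$$
h(y_{(t+k+1):(t+k+\ell)})\le\ell h_0+a\ell+O(\log\ell).
$$

*Proof.* Let $\Sigma_\ell$ be the covariance of $y^\circ_{1:\ell}$ in the stationary optimal loop. We bound its determinant from above and its least eigenvalue from below.

We have $e_\tau=y_\tau^\circ-CA_Kz^\circ_{\tau-1}$ and $z^\circ_\tau=\bar Fz^\circ_{\tau-1}+Ly^\circ_\tau$. Hence a unit lower triangular matrix maps $y^\circ_{1:\ell}$ to $e_{1:\ell}+\mathcal Oz_0^\circ$, where $\mathcal O=[CA_K;\dots;CA_K\bar F^{\ell-1}]$. The two summands are independent, so Sylvester's determinant identity gives
$$
\det\Sigma_\ell\lesssim(\det\Sigma_e)^\ell\det(I+\mathcal O^\top\mathcal O).
$$
Hadamard's inequality in a Jordan basis of $\bar F$ bounds the last factor by $\mathrm{poly}(\ell)\prod_\lambda\max(1,|\lambda|)^{2\ell}$, with the product over the eigenvalues of $\bar F$.

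An unreachable mode of $(\bar F,L)$ has a left eigenvector annihilating $L$, and so is an eigenvalue of $A_K$. An unobservable mode of $(\bar F,K)$ has an eigenvector in $\ker K$, and so is an eigenvalue of $(I-LC)A$. All such modes are stable. Therefore
$$
\det\Sigma_\ell\le\mathrm{poly}(\ell)\,e^{2a\ell}(\det\Sigma_e)^\ell .
$$

By (2.2), the spectral density of $y^\circ$ is bounded and rational, and its determinant is not identically zero. Its least eigenvalue is thus at least $1/\mathrm{poly}(\ell)$ outside a set of frequencies of normalized measure $1/(2\ell)$. The Fourier transform of a unit vector with $\ell$ blocks has squared norm at most $\ell$ at each frequency. At least half of its energy therefore lies outside that set. Hence $\Sigma_\ell\succeq I/\mathrm{poly}(\ell)$.

By (4.1) and Young's inequality, the second moment matrix of the block in the statement is at most
$$
(1+1/\ell)(\Sigma_\ell+o(1)I)+O(\ell^2\varepsilon^2)I\ \preceq\ (1+2/\ell)\Sigma_\ell
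$$
for large $\kappa_0$ and $T$. The Gaussian maximum entropy bound completes the proof. ∎

### 4.2 Recoverability of the earlier state

Choose real coordinates in which $F$ is block diagonal, with one block for each eigenvalue modulus, in decreasing order. Let $Y=y_{(t+1):(t+H+n)}$.

**Lemma 2.** *If $\lambda_i\neq0$, there is a function $V_i^+$ of $(Y,t,\omega)$ such that*
$$
\|\zeta^\circ_{t,i}-V_i^+\|_{L^2}\le\mathrm{poly}(H)\,e^{s_iH}\varepsilon .
$$
*Moreover, every subvector of $\zeta_t^\circ$ has entropy at least $-O(1)$.*

*Proof.* Since $(F,K_0)$ is observable, $\zeta^\circ_{t+H}$ is a fixed linear function of $u^\circ$ and $y^\circ$ at times $t+H,\dots,t+H+n-1$. The actual actions and frames at these times are functions of $(Y,t,\omega)$. Substituting them estimates $\zeta^\circ_{t+H}$ with error $O(\varepsilon)$, by (4.1).

On the block containing coordinate $i$,
$$
\zeta_t^\circ=F^{-H}\zeta^\circ_{t+H}-\sum_{k=1}^HF^{-k}L_0y^\circ_{t+k},
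$$
and all these powers have norm at most $\mathrm{poly}(H)e^{s_iH}$. Substituting the estimate and the actual frames proves the first claim.

Given the innovations up to time $t-n$, the block $y^\circ_{(t-n+1):t}$ has a fixed nonsingular covariance. Since $(F,L_0)$ is controllable, the covariance of the Gaussian vector $\zeta_t^\circ$ is bounded below uniformly in $t\ge n$. ∎

### 4.3 Density of markers

We return to the construction of §3 and to deterministic times.

**Lemma 3.** *Under any policy, a given interval of $g$ nonnegative times contains fewer than $b$ markers with probability at most $\exp(-\Omega(N\log N))$.*

*Proof.* Take $j=\lfloor g/m\rfloor$ consecutive blocks of length $m$ in the interval, and consider the maximum of $\theta$ on each. Every interior peak of this sequence of maxima produces a distinct marker in the interval.

A sequence with fewer than $b$ interior peaks splits into $2b$ possibly empty runs, alternately decreasing and increasing. Its order type is determined by assigning each rank to a run. There are thus at most $(2b)^j$ such order types.

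For independent uniform $\theta_\tau$, all $j!$ order types are equally likely. The actual joint density is at most $2^g$. The probability is therefore at most $2^g(2b)^j/j!$, where $j=\Theta(N)$ and $b=O(\log N)$. ∎

### 4.4 Unique decodability

A decoding error may have a cost of order one or more, so errors must be rare on the scale $\delta^2$. The next lemma removes ambiguity for *every* sequence of frames with enough markers. It uses the fact that the frames cancel in the difference of two candidates.

**Lemma 4.** *For a large enough constant $m$ and all large $N$, the matrices $W_c$ can be chosen so that the following holds. Whenever $(t-N-2g,\,t-N-g]$ contains at least $b$ markers, all candidates at time $t$ agree on $[t-N,t]$.*

*Proof.* Shift time so that the markers in $(t-N-2g,t]$ are $0=\tau_0<\tau_1<\cdots$. Then $N+g\le t<3N$. For two candidates $(q,c)$ and $(q',c')$, let $\xi_j=q_{\tau_j}-q'_{\tau_j}$. By (3.3),
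$$
\eta_j:=\xi_j-G^{\tau_j-\tau_{j-1}}\xi_{j-1}\quad\text{satisfies}\quad\|\eta_j\|\le4M. \tag{4.2}
$$

**The counters agree.** Otherwise, the de Bruijn property and (3.2) give some $j<b$ with $|\phi\xi_j|\ge M/3$. Now
$$
\phi(q_t-q'_t)=\lambda_1^{t-\tau_j}\Big(\phi\xi_j+\sum_{i>j}\lambda_1^{-(\tau_i-\tau_j)}\phi\eta_i\Big).
$$
The sum has modulus at most $4M\|\phi\|/(|\lambda_1|^m-1)$, which is at most $M/6$ for large $m$. Since $t-\tau_j\ge N$, the left side has modulus at least $M|\lambda_1|^N/6$. But $\phi$ is supported on the $u$ block, where candidates have norm at most $Ne^{rN}$. For large $N$ this contradicts $|\lambda_1|>e^r$.

**Possible differences.** We now have $\xi_j\in W_{c+j}\mathbb Z^d$, where $c$ is the common initial counter. If $\xi_j=0$ for some $\tau_j\le g$, the candidates agree from then on, as required. Otherwise, (4.2) has a solution of one of two types.

1. The vectors $\xi_0,\dots,\xi_{J-1}$ are nonzero, $\xi_J=0$, and $\tau_J>g$.
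2. The vectors $\xi_0,\dots,\xi_J$ are nonzero, $\tau_J$ is the last marker, $\|D\xi_0\|\le2N$, and $\|DG^{t-\tau_J}\xi_J\|\le2N$.

These conditions involve the frames only through the marker times. We show that random lattices exclude both types, simultaneously for all marker times.

**Random lattices.** Let the entries of all the matrices $W_c-I$ be independent and uniform on $[-\frac1{2d},\frac1{2d}]$. For $v\in\mathbb Z^d\setminus\{0\}$, the density of $W_cv$ is at most $(d/\|v\|_\infty)^d$. It vanishes at $x$ unless $\frac23\|x\|\le\|v\|\le2\|x\|$. At any $x$, there are thus $O(\|x\|^d)$ nonzero densities, each of size $O(\|x\|^{-d})$. Their sum is bounded by a constant $\kappa_d$ depending only on $d$.

There are at most $2^b$ markers, so the matrices $W_{c+j}$ are independent. Consequently, the expected number of $k$-tuples of nonzero vectors from $k$ successive lattices that lie in a Borel set is at most $\kappa_d^k$ times its volume.

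**Volumes.** For type 1, the map $(\xi_0,\dots,\xi_{J-1})\mapsto(\eta_1,\dots,\eta_J)$ is block triangular, with determinant of modulus $e^{(a-\sigma)\tau_J}$. The volume is therefore at most
$$
(8M)^{dJ}e^{-(a-\sigma)\nu N}.
$$
For type 2, use the coordinates $\eta_1,\dots,\eta_J$, $\xi_0^s$ and $F_u^{t-\tau_J}\xi^u_J$. This change of variables has determinant of modulus $1$ on the $s$ blocks and $e^{at}$ on the $u$ blocks. The last two coordinates range over a set of volume at most $(4N)^d/|\det D|=(4N)^de^{(dr-\sigma)N}$. The volume is therefore at most
$$
(8M)^{dJ}(4N)^de^{-(a+\sigma-dr)N}.
$$

**Union bound.** We have $J\le3N/m$. There are at most $(m+1)^{3N/m+1}$ marker patterns, and $\mathrm{poly}(N)$ choices of $(c,t,J)$. The expected total number of solutions of either type is at most
$$
\mathrm{poly}(N)\,\big(\kappa_d'(m+1)\big)^{3N/m+1}\Big(e^{-(a-\sigma)\nu N}+e^{-(a+\sigma-dr)N}\Big),
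$$
where $\kappa'_d$ depends only on $d$. Both decay rates are positive by (3.1). For a large constant $m$, the expectation tends to zero as $N\to\infty$. Some choice of $(W_c)$ therefore admits no such solution. ∎

### 4.5 Proof of Theorem 1

By Proposition 1(a), it suffices to prove the bounds for $\mathcal E$.

For the lower bound, we use the conventions of §4.1 and §4.2. Suppose $\mathcal E(\pi)<\varepsilon^2$ with $\varepsilon=H^{-\kappa_1}e^{-r_+H}$, where $\kappa_1$ is a large constant and $H$ is large. We obtain a contradiction whichever term attains the minimum in (2.1).

**Lower bound from storage.** Suppose $r_+=(a+\sigma_j)/j$, and let $V$ consist of the first $j$ coordinates of $\zeta^\circ_t$. Lemma 2 and the Gaussian entropy bound give
$$
I(V;Y)\ge h(V)-h(V-V^+)\ge j\log(1/\varepsilon)-\sigma_jH-O(\log H)=aH+j\kappa_1\log H-O(\log H).
$$
On the other hand, $V$ is a function of $e_{0:t}$, and hence of $(y_{0:t},\omega)$. By Lemma 1,
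$$
I(V;Y)\le I(y_{0:t};Y)=h(Y)-(H+n)h_0\le aH+O(\log H).
$$
These bounds are incompatible for large $\kappa_1$.

**Lower bound from renewal.** Suppose $r_+=s_j$ with $j=k_++1\le n$. Then $\sigma_j>a$. Let $V$ consist of the coordinates $i\le j$ of $\zeta_t^\circ$ with $s_i>0$. For a large constant $\ell$, put $X=y_{(t-\ell+1):t}$. We show that $X$ and $Y$ would share too much information.

Let $V^-$ consist of the corresponding coordinates of $\sum_{k=0}^{\ell-1}F^kL_0y_{t-k}$. It is a function of $X$. By (4.1) and Lemma 2,
$$
\|V_i-V_i^-\|_{L^2}\le\mathrm{poly}(\ell)e^{-s_i\ell}+O(\varepsilon),\qquad \|V_i-V_i^+\|_{L^2}\le\mathrm{poly}(H)H^{-\kappa_1}.
$$
For large $H$, both errors are at most a number $\epsilon_i=\mathrm{poly}(\ell)e^{-s_i\ell}$. Let $Z\sim\mathcal N(0,\mathrm{diag}(\epsilon_i^2))$ be independent of everything else, and put $U=V^-+Z$. The Gaussian entropy bound gives
$$
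h(U)=h(V)+h(U\mid V)-h(V\mid U)\ge h(V)+h(Z)-h(V-U)\ge-O(1),
$$
$$
h(U\mid Y)\le h(U-V^+)\le\sum\nolimits_i\log\epsilon_i+O(1).
$$
By data processing,
$$
I(X;Y)\ge I(U;Y)\ge\sigma_j\ell-O(\log\ell). \tag{4.3}
$$

Next, let $Y'$ be the first $H+n$ frames of the block $(X,Y)$. Each of the remaining $\ell$ frames adds at least $h_0$, so $h(X,Y)\ge h(Y')+\ell h_0$. The block $Y'$ is $Y$ shifted by $\ell$ steps. Since $t$ is uniform and block entropies are bounded, $h(Y')-h(Y)\to0$ as $T\to\infty$. Lemma 1 now yields
$$
I(X;Y)=h(X)+h(Y)-h(X,Y)\le h(X)-\ell h_0+o(1)\le a\ell+O(\log\ell).
$$
Since $\sigma_j>a$, this contradicts (4.3) for large $\ell$. The lower bound is proved.

**Upper bound when $a=0$.** For $\mu\in(0,1]$, use $u_t=K_0\zeta_t$ with $\zeta_t=\sum_{k=0}^{H-1}(\mu F)^kL_0y_{t-k}$. Proposition 1(b) applies with $t_0=0$, $\chi_0=0$, $p'_t=0$ and
$$
p_t=-(1-\mu)F\zeta_{t-1}-(\mu F)^HL_0y_{t-H}.
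$$
Put $\epsilon=1-\mu+\|(\mu F)^H\|$ and $\bar\chi_t=\max_{\tau\le t}\|\chi_\tau\|_{L^2}$. Then $\bar\chi_t\lesssim\epsilon(1+\bar\chi_t)$. For small $\epsilon$, it follows that $\sup_t\bar\chi_t\lesssim\epsilon$ and $\mathcal E\lesssim\epsilon^2$.

If $|\lambda_1|<1$, taking $\mu=1$ gives $\mathcal E\le\mathrm{poly}(H)e^{-2s_1H}$. If $|\lambda_1|=1$, taking $1-\mu$ to be a large multiple of $\log H/H$ gives $\mathcal E\lesssim(\log H/H)^2$.

**Upper bound when $a>0$.** Use Algorithm 1 with the lattices of Lemma 4. Let $x^{\rm free}$ be the state under zero input, and put $\ell=\lceil N^2\delta^{-4}\rceil$. For a deterministic time $t\ge\ell$, let $\mathcal A_t$ be the event that the following hold.

1. The interval $[t-\ell,t]$ contains a flag, and $[t-N^2,t]$ contains none.
2. Any $g$ consecutive times in $[t-\ell,t]$ contain at least $b$ markers.
3. The vectors $x^{\rm free}_\tau$, $x^\circ_\tau$ and $\zeta^\circ_\tau$ have norm at most $N^{2/3}$ on $[t-\ell,t]$.

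The density bounds on $\theta$, Lemma 3 and Gaussian tail bounds give
$$
\mathbb P(\mathcal A_t^c)\le e^{-N^2/2}+2(N^2+1)\delta^4+\ell e^{-\Omega(N\log N)}+\ell e^{-\Omega(N^{4/3})}\lesssim N^2\delta^4. \tag{4.4}
$$

On $\mathcal A_t$, let $t_0-g$ be the last flag before $t$. The action is zero on $[t_0-g,t_0]$ and has norm at most $N^2$ earlier. Since $A$ is stable, $\|x_{t_0}\|\le N^{2/3}+1$.

Let $(q_\tau,c_\tau)$ solve (3.3) from $(0,0)$ at time $t_0$, driven by the actual frames. Set $q_\tau=0$ and $\zeta_\tau=0$ for $\tau\le t_0$. For $\tau>t_0$, define
$$
\zeta_\tau=\Big[\delta q_\tau^u;\ \ \sum_{0\le k<\tau-t_0}F_s^kL_sy_{\tau-k};\ \ \sum_{0\le k<\tau-t_0}F_f^kL_fy_{\tau-k}\Big].
$$
This sequence satisfies the recursion in Proposition 1(b), with $\|p_\tau\|\le2M\delta$ and $\chi_{t_0}=O(N^{2/3})$. Put $p'_\tau=u_\tau-K_0\zeta_\tau$, so that $p'_{t_0}=0$.

The rounding errors in the $s$ block are bounded and pass through the stable matrix $F_s$. Hence
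$$
(Dq_\tau)^s-\zeta_\tau^s=\delta F_s^{-N}\psi_\tau\quad\text{with}\quad\|\psi_\tau\|=O(1). \tag{4.5}
$$
In particular, the left side has norm at most one for large $N$. If Line 3 of Algorithm 1 is evaluated on this trajectory, it produces
$$
\hat\zeta_\tau-\zeta_\tau=\big[0;\ \ \delta\psi_{\tau-N};\ \ -F_f^N\zeta^f_{\tau-N}\big]. \tag{4.6}
$$
We have $\|F_f^N\|\le\mathrm{poly}(N)\delta$. There is thus a constant $\kappa_2$ such that (4.6) implies $\|K_0(\hat\zeta_\tau-\zeta_\tau)\|\le N^{\kappa_2}\delta$ whenever $\|\zeta_{\tau-N}\|\le N/2$.

We show by induction on $\tau\in(t_0,t]$ that
$$
\|\zeta_\tau\|\le N/2\quad\text{and}\quad\|p'_\tau\|\le N^{\kappa_2}\delta.
$$
If these bounds hold before time $\tau$, Proposition 1(b) gives
$$
\chi_\tau\lesssim N^{2/3}\gamma^{\tau-t_0}+N^{\kappa_2}\delta. \tag{4.7}
$$
With item 3, this proves the first bound at $\tau$. By (4.5), we then have $\|Dq_{\tau'}\|\le N$ for all $\tau'\in(t_0,\tau]$.

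If the flag is still in the window, Line 1 computes the trajectory $q$ directly. Otherwise $t_0\le\tau-N-2g$, and the relevant part of this trajectory is a candidate. By item 2 and Lemma 4, Line 2 recovers it on $[\tau-N,\tau]$. In both cases (4.6) holds. Since $\|K_0\hat\zeta_\tau\|=O(N)$, Line 4 returns $K_0\hat\zeta_\tau$. This proves the second bound and completes the induction.

As $t-t_0\ge N^2-g$, (4.7) and the bound on $p'_t$ show that $\|u_t-u^\circ_t\|\le\mathrm{poly}(N)\delta$ on $\mathcal A_t$. On the complement, we use $\|u_t\|\le N^2$, the Cauchy–Schwarz inequality and (4.4):
$$
\mathbb E\big[\|u_t-u_t^\circ\|^2\mathbf 1_{\mathcal A_t^c}\big]\lesssim N^4\,\mathbb P(\mathcal A_t^c)^{1/2}\lesssim N^5\delta^2 .
$$
Thus $\mathcal E\le\mathrm{poly}(N)e^{-2rN}$ with $H=N+3\lceil\nu N\rceil$ frames. Since $\Delta_H$ is nonincreasing,
$$
\liminf_{H\to\infty}\frac1{2H}\log\frac1{\Delta_H}\ge\frac r{1+3\nu}.
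$$
Letting $\nu\downarrow0$ and $r\uparrow r_-$ completes the proof. ∎

## 5 Additional discussion on frame stacking

A policy that forgets its actions lacks perfect recall. That nonlinear policies can outperform linear ones in such problems goes back to Witsenhausen (1968), and Mitter and Sahai (1999) used quantization for this purpose. Peshkin et al. (1999) study policies that keep their memory in the environment. Chen and Gündüz (2026) use an LQG plant to carry information between two agents.

The closest idea is that of Elia (2004). Building on Schalkwijk and Kailath (1966), he showed that a stabilized loop with unstable dynamics communicates at a rate equal to the sum of the logarithms of the unstable eigenvalue moduli. That rate is our $a$, and Lemma 1 is a finite-block form of the underlying Bode integral. In our problem the sender and receiver are the same time-invariant function, the message is its own changing state, and decoding must succeed in every position of a sliding window. These requirements lead to (2.1).

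Several other tools are borrowed. Averaging over lattices is the Minkowski–Hlawka method (see Loeliger, 1997). Markers come from finitary coding (Keane and Smorodinsky, 1979). Encoding a bit in the choice of quantizer is due to Chen and Wornell (2001). The index $k_+$ is the one in the dimension formula of Kaplan and Yorke (1979).

## 6 Concluding remarks

We determined how the cost of observation-only frame stacking in LQG control depends on the number of frames. When the optimal controller has a pole outside the unit circle, the actions in the linear representation of Tian et al. (2026) cannot be dropped, whatever the learning algorithm. A nonlinear representation can do without them and still needs only $\Theta(\log(1/\epsilon))$ frames for excess cost $\epsilon$.

Two boundary questions remain open. If $a>0$ and $|\lambda_1\cdots\lambda_j|=1$ for some $j$, we only place the rate between the positive numbers $r_-$ and $r_+$. If $|\lambda_1|=1$, we do not determine the polynomial order. Our construction also uses the exact model, high-precision frames and an exhaustive search, so it does not show that such policies can be learned efficiently.
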